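\documentclass[12pt]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\APX}{\mathrm{APX}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\head}[1]{\vspace{.2cm}\noindent{\bf #1}}

\title{Second-order optimal robust pricing of many independent goods with heavy-tailed valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers $n$ goods to an additive buyer with i.i.d.\ nonnegative valuations, and knows only their mean $\mu$ and a bound on their dispersion. For every convex superlinear dispersion measure we determine how far the best guaranteed revenue falls short of $n\mu$, up to a factor $1+o(1)$ as $n\to\infty$. All incentive compatible mechanisms are allowed, including randomized ones, and a single bundle price attains the optimal shortfall. For $p$th power deviation $s$ with $1<p\le2$, the shortfall is asymptotic to $c_p\,s\,n^{1/p}(\log n)^{1-1/p}$ with $c_p$ explicit. Mean absolute deviation has a different expansion, which we also obtain. The same price is second-order optimal for the approximation ratio when $1<p\le2$, whereas no bundle price is when $p>2$ and $s<\mu$. The main tool is a non-asymptotic bound on the revenue of any mechanism by a conditional expectation. It also gives the second-order term of the optimal revenue for every known distribution with finite mean.
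\end{abstract}

\section{Introduction}
Suppose that a buyer values each of $n$ goods independently, with mean $\mu$ and variance $\sigma^2$. No seller can expect to collect more than $n\mu$. By Chebyshev's inequality, a single price for the bundle of all goods collects $n\mu-O(n^{2/3})$, and a normal approximation suggests that the true shortfall of the best price is $\sigma\sqrt{n\log n}$. There are two reasons to distrust this as the cost of not observing the valuations. The normal approximation is unavailable when valuations may have infinite variance. Moreover, the seller can offer any menu of lotteries over subsets of goods. If every good is worth either $0$ or $2\mu$, for instance, selling the goods separately leaves no shortfall at all.

In this paper we find the shortfall of the best mechanism for i.i.d.\ nonnegative valuations, by asymptotically solving
\begin{equation}\label{game}
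\sup_{M}\ \inf_{F\in\cP}\ \REV(M,F).
\end{equation}
Here $M$ ranges over all mechanisms for $n$ goods, and $\cP$ contains the distributions on $[0,\infty)$ with $\E(X)=\mu$ and $\E(\varphi(X))\le s$, for a convex superlinear dispersion measure $\varphi$. We show that, as $n\to\infty$ with $\cP$ fixed, the value of \eqref{game} is $n\mu-(1+o(1))L_n$, where
\begin{equation}\label{Ln}
L_n=\inf_{\theta>0}\frac{n\kappa(\theta)+\log(1+n\mu\theta)}{\theta}
\end{equation}
and $\kappa(\theta)=\sup_{F\in\cP}\log\E\,e^{\theta(\mu-X)}$. A screening problem in $n$ dimensions is thus governed by a moment problem for one random variable.

\head{Power deviation.} Our starting point is the work of Kleer, van Leeuwaarden and Verseveldt \cite{KLV}. They bound conditional expectations and tail probabilities under general dispersion information, and use the bounds to price one good, extending the mean-variance analysis of \cite{GPT}; see also \cite{EKLratio}. Their leading example is $\varphi(x)=|x-\mu|^p$, which admits infinite variance when $p<2$. For one good the resulting prices are defined implicitly. For many goods the effect of $p$ becomes explicit. If $\E|X-\mu|^p\le s^p$ and $1<p\le2$, then
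\begin{equation}\label{power}
L_n\sim c_p\,s\,n^{1/p}(\log n)^{1-1/p},\qquad
c_p=\Big(p\,\sup_{y>0}\frac{e^{-y}-1+y}{y^p}\Big)^{1/p}.
\end{equation}
For example, $c_2=1$ and $c_{3/2}\approx0.71$.

\head{Selling many goods.} Armstrong \cite{Arm} and Bakos and Brynjolfsson \cite{BB} showed that two-part tariffs and bundling extract a fraction of the surplus that tends to one. Constant-factor approximations hold for all independent valuations \cite{BILW}. Optimal mechanisms can be characterized by duality \cite{DDT}, but are rarely explicit. Ibragimov and Walden \cite{IW} compare bundling with separate sales under heavy tails. Robustly optimal mechanisms are known in models where nature also chooses the correlation between goods \cite{Car,CZ}.

Two works are closest to ours. Van Eck, Kleer and van Leeuwaarden \cite{EKLbundle} study independent goods with mean absolute deviation (MAD) $d$. They show that a bundle price asymptotically guarantees $\mu-d/2$ per good, and that bundling is optimal to first order for a range of $d$. Frick, Iijima and Ishii \cite{FII} show that bundling approaches the full surplus at the optimal rate in another limit, where the number of goods is fixed and the seller's information becomes precise. We adopt their criterion of comparing mechanisms by shortfall. We are not aware of an earlier determination of the optimal shortfall as the number of goods grows, even for a known distribution of general form with finite variance.

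\head{Our framework.} Revenue falls short of $n\mu$ because goods are withheld and because the buyer keeps an information rent. If few goods are withheld, the buyer's utility grows almost one for one with the value of the bundle. The rent must then be about as large as the distance from the mean of that value to a low quantile. We make this precise for every $n$ with a covariance estimate. Standard exponential tilting \cite{DZ} locates the quantile, and a minimax argument selects the distribution that pushes it furthest down.

\head{Contributions.} For one additive buyer with i.i.d.\ nonnegative valuations we prove the following.
\begin{itemize}
\item The revenue of every mechanism is bounded in terms of a lower conditional expectation of a sum of i.i.d.\ variables (Theorem~\ref{thm:red}).
\item For every convex superlinear $\varphi$, the bundle price $n\mu-L_n$ has asymptotically the smallest worst-case shortfall. A seller who is told the distribution has the same worst-case shortfall, up to a factor $1+o(1)$ (Theorem~\ref{thm:robust}). For MAD we find the first two terms of the value for every $0<d<2\mu$ (Theorem~\ref{thm:mad}).
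\item For every fixed known distribution with finite mean, a two-part tariff has asymptotically the smallest shortfall (Theorem~\ref{thm:known}).
\item For the approximation ratio studied in \cite{GPT,KLV}, there is a transition at $p=2$. A bundle price is second-order optimal for $1<p\le2$. For $p>2$ and $s<\mu$, a menu of lotteries does better by a constant factor in the second-order term (Theorem~\ref{thm:ratio}).
\end{itemize}

\head{Outline.} Section~\ref{sec:red} reduces mechanisms to a conditional expectation. Section~\ref{sec:fund} estimates the quantities that appear in this reduction. Section~\ref{sec:app} contains the pricing results, and Section~\ref{sec:con} lists open questions.

\section{Reduction to a conditional expectation}\label{sec:red}
Throughout, $X,X_1,\dots,X_n$ are i.i.d.\ with distribution $F$ on $[0,\infty)$ and mean $\mu\in(0,\infty)$. We write $\mathbf X=(X_1,\dots,X_n)$, $S=\sum_iX_i$, $x_+=\max\{x,0\}$ and $\E(Y;A)=\E(Y\mathbf 1_A)$.

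\subsection{Mechanisms and ambiguity sets}
A mechanism $M$ consists of Borel maps $q:\R_+^n\to[0,1]^n$ and $\pi:\R_+^n\to\R_+$. A buyer with valuations $x$ receives good $i$ with probability $q_i(x)$, pays $\pi(x)$, and has utility $u(x)=q(x)\cdot x-\pi(x)$. We require individual rationality and incentive compatibility:
\begin{equation}\label{IC}
u(x)\ge0,\qquad u(y)\ge u(x)+q(x)\cdot(y-x)\qquad\text{for all }x,y\in\R_+^n.
\end{equation}
Let $\REV(M,F)=\E\pi(\mathbf X)$ and $\OPT_n(F)=\sup_M\REV(M,F)$. The shortfall splits into rent and waste:
\begin{equation}\label{split}
n\mu-\REV(M,F)=U+W,\qquad U=\E u(\mathbf X),\quad W=\E\sum_iX_i(1-q_i(\mathbf X)).
\end{equation}

\begin{assumption}[Conditions for $\varphi$]\label{ass}
The function $\varphi:[0,\infty)\to[0,\infty)$ is continuous and convex, $\varphi(\mu)=0$, and $\varphi(x)/x\to\infty$ as $x\to\infty$.
\end{assumption}

The normalization $\varphi\ge\varphi(\mu)=0$ comes from subtracting a tangent, as in \cite{KLV}. For $s>0$ let $\cP=\cP(\mu,s,\varphi)$ be the set of distributions on $[0,\infty)$ with mean $\mu$ and $\E\varphi(X)\le s$. We write $\cP(\mu,s^p)$ when the constraint is $\E|X-\mu|^p\le s^p$. The set $\cP$ is convex, uniformly integrable and weakly compact.

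Prescribing the dispersion exactly, as \cite{KLV} does, changes none of the optimal values for these sets. To see this, mix $F\in\cP$ with weight $\varepsilon$ of the mean-$\mu$ distribution on $\{0,K\}$, choosing $\varepsilon$ so that the dispersion becomes $s$. Then $\varepsilon\to0$ as $K\to\infty$, and the revenue of every mechanism changes by at most $n^2\mu\varepsilon$.

\subsection{Reduction recipe}
Fix a level $a>0$ with $m=\E(X;X\le a)>0$, and define
\begin{equation}\label{defs}
Z_i=(X_i-a)_+,\quad T_j=\sum_{i\le j}Z_i,\quad \Delta_j=\E(T_j-\E T_j)_+,\quad
\alpha_n=\frac1{mn}\sum_{j=1}^n\frac{\Delta_j}{j}.
\end{equation}
Put $Z=Z_1$ and $T=T_n$. For $0<\alpha\le1$ let $C_\alpha(T)$ be the average of the quantile function of $T$ over $(0,\alpha)$. This is the conditional expectation of $T$ on the lowest fraction $\alpha$ of its outcomes.

\begin{theorem}\label{thm:red}
For every $n\ge1$, every mechanism and every $0<\alpha\le1$,
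\begin{equation}\label{key}
U+\frac{\alpha_n}{\alpha}\,W\ \ge\ \E T-C_\alpha(T).
\end{equation}
In particular, if $0<\alpha_n\le1$, then $\OPT_n(F)\le n\,\E\min\{X,a\}+C_{\alpha_n}(T)$.
\end{theorem}
\begin{proof}
By \eqref{IC}, $q_i$ is nondecreasing in $x_i$. Let $\eta_i=1-q_i(a,\mathbf X_{-i})$ be the probability that good $i$ is withheld when its valuation is replaced by $a$. This variable is independent of $X_i$, and $1-q_i(\mathbf X)\ge\eta_i$ when $X_i\le a$. Hence
\begin{equation}\label{waste}
W\ge m\sum_i\E\eta_i.
\end{equation}
Also by \eqref{IC}, the function $x_i\mapsto u(x)-q_i(a,x_{-i})(x_i-a)_+$ is nondecreasing. So with $v=T-u(\mathbf X)$, the variable $v-\eta_iZ_i$ is nonincreasing in $X_i$.

Choose a nondecreasing $g:\R\to[0,1]$ that equals $0$ below the $\alpha$-quantile of $T$ and $1$ above it, with $\E(1-g(T))=\alpha$. Since $u\ge0$,
\[
\alpha\,\E v-\Cov(v,g(T))=\E\big(v(1-g(T))\big)\le\E\big(T(1-g(T))\big)=\alpha\,C_\alpha(T).
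\]
As $\E v=\E T-U$, it remains to prove that $\Cov(v,g(T))\le\alpha_nW$.

Let $\cF_k$ be generated by $X_1,\dots,X_k$. Orthogonality of martingale differences gives
\[
\Cov(v,g(T))=\sum_{k=1}^n\E\,\Cov\big(\E(v\mid\cF_k),\,\E(g(T)\mid\cF_k)\ \big|\ \cF_{k-1}\big).
\]
Given $\cF_{k-1}$, the first argument is $\E(\eta_k\mid\cF_{k-1})Z_k$ plus a nonincreasing function of $X_k$, and the second is a nondecreasing function of $X_k$. Oppositely monotone functions of one variable have nonpositive covariance. The conditional covariance is therefore at most
\[
\E(\eta_k\mid\cF_{k-1})\,\Cov(Z_k,g(T)\mid\cF_{k-1}).
\]
The $j=n-k+1$ variables $Z_k,\dots,Z_n$ enter $g(T)$ symmetrically, and $0\le g\le1$, so
\[
\Cov(Z_k,g(T)\mid\cF_{k-1})=\frac1j\Cov(Z_k+\dots+Z_n,g(T)\mid\cF_{k-1})\le\frac{\Delta_j}j.
\]
Thus $\Cov(v,g(T))\le\sum_k(\E\eta_k)\Delta_{n-k+1}/(n-k+1)$. The goods may be revealed in any order. Averaging over the $n$ cyclic orders and using \eqref{waste} yields
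\[
\Cov(v,g(T))\le\Big(\sum_i\E\eta_i\Big)\frac1n\sum_j\frac{\Delta_j}j\le\alpha_nW.
\]
The last claim follows from \eqref{split} and \eqref{key} with $\alpha=\alpha_n$.
\end{proof}

If the lowest possible valuation is positive and has positive probability, we can take it as $a$, and the bound becomes $\OPT_n(F)\le C_{\alpha_n}(S)$. With finite variance $\alpha_n=O(n^{-1/2})$. No mechanism then earns more than the average bundle value of the lowest $O(n^{-1/2})$ fraction of buyers.

\section{Fundamental quantities}\label{sec:fund}
For a nonnegative variable $Z$ with $\E Z\le\mu$, let $\kappa_Z(\theta)=\log\E e^{\theta(\E Z-Z)}$. We also write $\kappa_F$ for $\kappa_X$. We will use repeatedly that
\begin{equation}\label{exp}
e^{\kappa_Z(\theta)}-1=\E(e^w-1-w),\qquad w=\theta(\E Z-Z)\le\theta\mu.
\end{equation}
The integrand is nonnegative, at most $e^{\theta\mu}w^2/2$, and at most $|w|$ when $w\le0$.

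Call a convex function $\kappa$ on $[0,\infty)$ \emph{admissible} if $\kappa(0)=0$, $\kappa(\theta)=o(\theta)$ as $\theta\downarrow0$, and $\kappa(\theta)\ge k_0\theta^2$ on $[0,1/\mu]$ for some $k_0>0$. By \eqref{exp}, $\kappa_Z$ is admissible unless $Z$ is constant. If $\P(|Z-\E Z|\ge\gamma/2)\ge\gamma$, then $k_0$ can be chosen to depend only on $\mu$ and $\gamma$.

\subsection{The discount}
For admissible $\kappa$, define $L_n=L_n(\kappa)$ by \eqref{Ln}, and put
\[
t_n(\ell;\kappa)=\inf_{\theta>0}\frac{n\kappa(\theta)+\ell}{\theta},\qquad \ell_n=\log\frac{n\mu}{L_n}.
\]

\begin{proposition}\label{prop:disc}
Let $\kappa$ be admissible and let $n\to\infty$.
\begin{itemize}
\item[\rm(i)] $L_n=o(n)$ and $\sqrt n=O(L_n)$, so $\ell_n\to\infty$ and $\ell_n=O(\log n)$. Moreover, $t_n(\ell;\kappa)\ge k_1\sqrt{n\ell}$ for $0\le\ell\le n$, where $k_1>0$ depends only on $k_0$ and $\mu$.
\item[\rm(ii)] $t_n(\ell_n;\kappa)\ge(1-o(1))L_n$.
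\item[\rm(iii)] Uniformly over sums $T$ of $n$ independent variables $Z_i\ge0$ with $\E Z_i\le\mu$ and $\kappa_{Z_i}\le\kappa$,
\[
\P(T<\E T-L_n)=o(L_n/n),\qquad \E(T-\E T)_+\le(1+o(1))L_n.
\]
\item[\rm(iv)] If $\kappa(\theta)\sim A\theta^p$ as $\theta\downarrow0$, with $A>0$ and $1<p\le2$, then $L_n\sim(pAn)^{1/p}(\log n)^{1-1/p}$.
\end{itemize}
\end{proposition}
\begin{proof}
The objective in \eqref{Ln} is the sum of the nondecreasing term $n\kappa(\theta)/\theta$ and the decreasing term $\log(1+n\mu\theta)/\theta$.

(i) For fixed $\theta$ we have $\limsup L_n/n\le\kappa(\theta)/\theta$, so $L_n=o(n)$. At $\theta=n^{-1/2}$ both terms are at least a constant times $\sqrt n$, and by monotonicity so is $L_n$. Treating $\theta\le1/\mu$ and $\theta\ge1/\mu$ separately gives $t_n(\ell;\kappa)\ge\min\{2\sqrt{k_0n\ell},\,k_0n/\mu\}$.

(ii) Let $\theta_1=\ell_n^2/L_n$, so that $\log(1+n\mu\theta_1)\sim\ell_n$. For $\theta\le\theta_1$ it follows that $(n\kappa(\theta)+\ell_n)/\theta\ge(1-o(1))L_n$. For $\theta\ge\theta_1$,
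\[
\frac{n\kappa(\theta)}\theta\ge\frac{n\kappa(\theta_1)}{\theta_1}\ge L_n-\frac{\log(1+n\mu\theta_1)}{\theta_1}=(1-o(1))L_n.
\]

(iii) The objective tends to $n\mu$ at $0$ and is at least $k_0n/\mu$ beyond $1/\mu$. So for large $n$ it has a minimizer $\theta_n$, and $L_n=o(n)$ forces $n\theta_n\to\infty$. Chernoff's bound gives
\[
n\mu\,\P(T<\E T-L_n)\le\frac{n\mu}{1+n\mu\theta_n}\le\frac1{\theta_n}\le\frac{L_n}{\log(1+n\mu\theta_n)}=o(L_n).
\]
Furthermore, $\E(T-\E T)_+=\E(\E T-T)_+\le L_n+n\mu\,\P(T<\E T-L_n)$.

(iv) The choice $\theta=(\log n/(pAn))^{1/p}$ gives the upper bound. For $\theta\le n^{-1/p}$ the decreasing term exceeds this bound, and for $\theta$ above any fixed $\delta>0$ the other term does. In between, $\log(1+n\mu\theta)\ge(1-1/p-o(1))\log n$, and $\kappa(\theta)\ge A'\theta^p$ for any given $A'<A$ if $\delta$ is small. The minimum of $nA'\theta^{p-1}+(1-1/p)(\log n)/\theta$ is $(pA'n)^{1/p}(\log n)^{1-1/p}$.
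\end{proof}

\subsection{Information rent}
Call the pair $(F,a)$ \emph{$\gamma$-regular} if $\E(X;X\le a)$, $\P(X\le a)$ and $\P(X\ge a+\gamma)$ are all at least $\gamma>0$. Then $\P(|Z-\E Z|\ge\gamma/2)\ge\gamma$. We keep the notation \eqref{defs}, and now let $F$ and $a$ depend on $n$.

\begin{proposition}\label{prop:rent}
Fix $\mu$ and $\gamma$. For each $n$ let $(F_n,a_n)$ be $\gamma$-regular with mean $\mu$. Suppose that $\ell=\ell(n)\to\infty$, $\ell=o(n)$ and $\Delta_n=O(ne^{-\ell})$. Then, uniformly over mechanisms,
\[
U\ge(1-o(1))\,t_n(\ell;\kappa_Z)-o(1)\,W.
\]
Consequently, $n\mu-\OPT_n(F_n)\ge(1-o(1))\,t_n(\ell;\kappa_Z)$.
\end{proposition}
\begin{proof}
Let $\Delta_n\le D=Kne^{-\ell}$ with $K$ constant. Jensen's inequality gives $\Delta_j\le\Delta_n$ for $j\le n$, and clearly $\Delta_j\le j\mu$. Hence, for large $n$,
\[
\alpha_n\le\frac1{\gamma n}\int_0^n\min\{\mu,D/x\}\,dx=\frac{D(1+\log(n\mu/D))}{\gamma n}=O(\ell e^{-\ell}).
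\]

Put $y_i=\theta(\E Z-Z_i)-\kappa_Z(\theta)$ and $Y=\sum_iy_i$, and let $Q$ be the product measure with density $e^Y$. The function
\[
H(\theta)=\E_Q\,y_1=\E(1-e^{y_1}+y_1e^{y_1})
\]
is continuous and vanishes at $0$. The last integrand is nonnegative and grows as $y_1$ moves away from $0$. At $\theta=1/\mu$ we have $|y_1|\ge\gamma/(2\mu)$ throughout one of the events $\{Z=0\}$ and $\{Z\ge\gamma\}$. So $H(1/\mu)$ is bounded away from zero, and for large $n$ we can choose $\theta\in(0,1/\mu]$ with $nH(\theta)=k:=\ell-4\sqrt\ell$.

For this $\theta$ we have $y_1\le1$. Since $e^{-y}-1+y\ge y^2/3$ for $y\le1$, and $\E_Qe^{-y_1}=1$, we get $\E_Q\,y_1^2\le3H(\theta)$. Under $Q$, the variable $Y$ thus has mean $k$ and variance at most $3k$. The event $B=\{|Y-k|\le\sqrt{6k}\}$ has $Q(B)\ge1/2$, and therefore
\[
\P(B)\ge\tfrac12e^{-k-\sqrt{6k}}\ge\alpha:=\tfrac12e^{-\ell+\sqrt\ell}.
\]
On $B$,
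\[
\E T-T=\frac{n\kappa_Z(\theta)+Y}\theta\ge\frac{k-\sqrt{6k}}{\ell}\,t_n(\ell;\kappa_Z).
\]
It follows that $\E T-C_\alpha(T)\ge(1-o(1))t_n(\ell;\kappa_Z)$. Since $\alpha_n/\alpha\to0$, Theorem~\ref{thm:red} gives the first claim, and \eqref{split} gives the second.
\end{proof}

\subsection{Worst-case Laplace transform}
For $0\le b<\mu$ let $\cP_b$ consist of the members of $\cP$ supported on $[b,\infty)$, and let $\kappa_b=\sup_{F\in\cP_b}\kappa_F$. Thus $\kappa_0$ is the function $\kappa$ of the introduction. Positive $b$ will be needed for the approximation ratio.

The function $\kappa_b$ is admissible. Indeed, it is convex, $\cP_b$ has a nondegenerate member, and \eqref{exp} gives, for every $K\ge\mu$,
\[
\kappa_b(\theta)\le\tfrac12e^{\theta\mu}\theta^2K^2+\theta\sup_{F\in\cP}\E(X;X>K).
\]
By uniform integrability this shows that $\kappa_b(\theta)=o(\theta)$.

\begin{proposition}\label{prop:hard}
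Let Assumption~\ref{ass} hold, $0\le b<\mu$ and $0<\varepsilon<1$. There are $G_n\in\cP_b$ under which, uniformly over mechanisms,
\[
U\ge\big((1-\varepsilon)^2-o(1)\big)L_n(\kappa_b)-o(1)\,W.
\]
\end{proposition}
\begin{proof}
Let $L_n$ and $\ell_n$ refer to $\kappa_b$. Fan's minimax theorem \cite{Fan} allows a maximum over a compact convex set to be exchanged with an infimum over a convex set, provided that the objective is concave and upper semicontinuous in the first variable and convex in the second. The function $(F,\beta)\mapsto n\beta\kappa_F(1/\beta)+\beta\ell_n$ on $\cP_b\times(0,\infty)$ has these properties. So there are $F_n\in\cP_b$ with
\[
t_n(\ell_n;\kappa_{F_n})=t_n(\ell_n;\kappa_b)\ge(1-o(1))L_n,
\]
where the inequality is Proposition~\ref{prop:disc}(ii).

We now make $F_n$ regular. Let $F_n'$ be the distribution of $(1-\varepsilon)X+\varepsilon\mu$ for $X\sim F_n$. It has dispersion at most $(1-\varepsilon)s$ and is supported on $[a,\infty)$, where $a=(1-\varepsilon)b+\varepsilon\mu\in(0,\mu)$. Choose $0<\lambda\le\varepsilon$ with $\lambda(\varphi(a)+\varphi(2\mu-a))\le2\varepsilon s$, and set
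\[
G_n=(1-\lambda)F_n'+\tfrac\lambda2(\delta_a+\delta_{2\mu-a})\in\cP_b.
\]
The pairs $(G_n,a)$ are $\gamma$-regular for a fixed $\gamma$. Under $G_n$ we have $Z=X-a$, so $\kappa_Z=\kappa_{G_n}$. Concavity of the logarithm gives $\kappa_{G_n}(\theta)\ge(1-\varepsilon)\kappa_{F_n}((1-\varepsilon)\theta)$, and hence
\[
t_n(\ell_n;\kappa_{G_n})\ge(1-\varepsilon)^2\,t_n(\ell_n;\kappa_{F_n}).
\]
Finally, $\Delta_n=O(L_n)=O(ne^{-\ell_n})$ by Proposition~\ref{prop:disc}(iii), so Proposition~\ref{prop:rent} applies.
\end{proof}

For power deviation with $1<p\le2$, the moment problem defining $\kappa_b$ is asymptotically solved by two-point distributions with one rare high valuation.

\begin{corollary}[Power deviation]\label{cor:power}
Let $\cP=\cP(\mu,s^p)$. If $1<p\le2$, then $L_n(\kappa_b)$ satisfies \eqref{power} for every $0\le b<\mu$. If $p>2$, then $L_n(\kappa_0)\sim\sigma_*\sqrt{n\log n}$, where $\sigma_*^2$ is the largest variance in $\cP$, and $\sigma_*=s$ when $s\le\mu$.
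\end{corollary}
\begin{proof}
Let $1<p\le2$ and $A=c_p^p/p$. For $y\ge0$ we have $e^{-y}-1+y\le Ay^p$. For $-\theta\mu\le y<0$ the left side is at most $\frac12e^{\theta\mu}(\theta\mu)^{2-p}|y|^p\le(A+o(1))|y|^p$ as $\theta\downarrow0$. So \eqref{exp} gives $\kappa_b(\theta)\le(A+o(1))s^p\theta^p$.

Conversely, fix $y>0$ and $0<s'<s$. Put mass $(s'\theta/y)^p$ at $\mu+y/\theta$, and the remaining mass at the point that makes the mean $\mu$. That point is $\mu-O(\theta^{p-1})$, so this distribution lies in $\cP_b$ for small $\theta$. By \eqref{exp}, $e^{\kappa_b(\theta)}-1\ge(s'\theta/y)^p(e^{-y}-1+y)$. Hence $\kappa_b(\theta)\sim As^p\theta^p$.

For $p>2$, \eqref{exp} gives $\kappa_0(\theta)\le e^{\theta\mu}\sigma_*^2\theta^2/2$, while $\kappa_F(\theta)\sim\mathrm{Var}(X)\theta^2/2$ for each fixed nondegenerate $F$. So $\kappa_0(\theta)\sim\sigma_*^2\theta^2/2$. We have $\sigma_*\le s$, with equality for $s\le\mu$ by the distribution on $\mu\pm s$. In both cases Proposition~\ref{prop:disc}(iv) finishes the proof.
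\end{proof}

\section{Applications}\label{sec:app}

\subsection{Robust revenue}
Depending on who moves first, the game between seller and nature has value
\[
\underline V_n=\sup_M\inf_{F\in\cP}\REV(M,F)\qquad\text{or}\qquad\overline V_n=\inf_{F\in\cP}\OPT_n(F).
\]

\begin{theorem}\label{thm:robust}
Fix $\mu,s>0$ and $\varphi$ satisfying Assumption~\ref{ass}, and let $L_n=L_n(\kappa_0)$. Then, as $n\to\infty$,
\[
n\mu-\underline V_n\ \sim\ n\mu-\overline V_n\ \sim\ L_n.
\]
Offering only the bundle of all goods, at price $n\mu-L_n$, guarantees revenue $n\mu-(1+o(1))L_n$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:disc}(iii), this price is refused with probability $o(L_n/n)$, uniformly over $\cP$. This proves the guarantee. Proposition~\ref{prop:hard} with $b=0$ and \eqref{split} give $n\mu-\overline V_n\ge((1-\varepsilon)^2-o(1))L_n$ for every $\varepsilon\in(0,1)$. Since $\underline V_n\le\overline V_n$, the result follows.
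\end{proof}

Corollary~\ref{cor:power} makes the price explicit for power deviation. The guarantee also holds for independent goods with different distributions in $\cP$, because Proposition~\ref{prop:disc}(iii) allows this.

\subsection{Known distributions}
Now fix $F$, and let $c$ be the infimum of the positive points of its support. If $F$ is concentrated on $\{0,c\}$, selling each good at price $c$ earns $n\mu$. The next result covers all other distributions with finite mean.

\begin{theorem}\label{thm:known}
Suppose that the support of $F$ has at least two positive points. Let $Z^*=(X-c)_+$ and $L_n=L_n(\kappa_{Z^*})$. Then $n\mu-\OPT_n(F)\sim L_n$ as $n\to\infty$. This shortfall is asymptotically attained by charging an entry fee $n\E Z^*-L_n$ and a price $c$ per good. In particular:
\begin{itemize}
\item[\rm(i)] If $F$ has finite variance, then $n\mu-\OPT_n(F)\sim\sqrt{\mathrm{Var}(Z^*)\,n\log n}$.
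\item[\rm(ii)] If $\P(X>x)\sim Kx^{-p}$ with $K>0$ and $1<p<2$, then
\[
n\mu-\OPT_n(F)\sim\Big(\frac{p\,\Gamma(2-p)}{p-1}\,Kn\Big)^{1/p}(\log n)^{1-1/p}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
The variable $Z^*$ is not constant, so $\kappa_{Z^*}$ is admissible. Let $N$ be the number of goods with positive valuation, so that $S=\sum_iZ_i^*+cN$ almost surely. The buyer enters when $\sum_iZ_i^*$ is at least the fee $r$, and then pays $r+cN\le n(\mu+c)$. Now $\E(r+cN)=n\mu-L_n$, and entry fails with probability $o(L_n/n)$. So the tariff earns $n\mu-(1+o(1))L_n$.

For the converse take $a>c$ close to $c$. Then $(F,a)$ is $\gamma$-regular for some $\gamma$, and $Z^*=Z+R$ with $0\le R\le a-c$. By Proposition~\ref{prop:disc}(i) and (iii),
\[
\Delta_n\le(1+o(1))L_n+(a-c)\sqrt n=O(L_n)=O(ne^{-\ell_n}).
\]
Proposition~\ref{prop:rent} therefore gives $n\mu-\OPT_n(F)\ge(1-o(1))t_n(\ell_n;\kappa_Z)$.

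By H\"older's inequality, $\kappa_{Z^*}(\theta)/\theta\le\kappa_Z(\theta_1)/\theta_1+\kappa_R(\theta_2)/\theta_2$ whenever $1/\theta=1/\theta_1+1/\theta_2$. By Hoeffding's lemma, $\kappa_R(\theta)\le(a-c)^2\theta^2/8$. Together with Proposition~\ref{prop:disc}(i), these give
\[
t_n(\ell_n;\kappa_Z)\ge t_n(\ell_n;\kappa_{Z^*})-(a-c)\sqrt{n\ell_n}\ge\Big(1-\frac{a-c}{k_1}\Big)t_n(\ell_n;\kappa_{Z^*}),
\]
where $k_1$ belongs to $\kappa_{Z^*}$ and does not depend on $a$. Apply Proposition~\ref{prop:disc}(ii), let $n\to\infty$, and then let $a\downarrow c$.

In case (i), $\kappa_{Z^*}(\theta)\sim\mathrm{Var}(Z^*)\theta^2/2$. In case (ii),
\[
\kappa_{Z^*}(\theta)=\theta\int_0^\infty(1-e^{-\theta x})\P(Z^*>x)\,dx+O(\theta^2)\sim\frac{K\,\Gamma(2-p)}{p-1}\,\theta^p.
\]
Both formulas now follow from Proposition~\ref{prop:disc}(iv).
\end{proof}

If $c=0$ or $\P(X=0)=0$, the tariff amounts to a bundle price. So the optimal shortfall can be smaller than that of bundling, to leading order, only when $0$ is an isolated point of the support.

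\subsection{Mean absolute deviation}
MAD is not superlinear and needs its own argument. Let $\cP(\mu,d)$ be the set of distributions on $[0,\infty)$ with mean $\mu$ and $\E|X-\mu|=d$. That a bundle price secures the first term below is due to \cite{EKLbundle}.

\begin{theorem}\label{thm:mad}
Fix $0<d<2\mu$ and put $\nu=\mu-d/2$. For the set $\cP(\mu,d)$, both $\underline V_n$ and $\overline V_n$ equal
\[
n\nu-(1+o(1))\sqrt{\tfrac12\,\nu d\,n\log n}
\]
as $n\to\infty$, and a bundle price guarantees revenue of this form.
\end{theorem}
\begin{proof}
The variables $\min\{X_i,\mu\}$ lie in $[0,\mu]$ and have mean $\nu$, so their variance is at most $\nu(\mu-\nu)=\nu d/2$. Their sum is at most $S$. The price given by Theorem~\ref{thm:robust} for this mean and variance yields the guarantee.

For the upper bound fix $0<a<\nu$, and let $G$ be the distribution on $\{a,\mu\}$ with mean $\nu$. Obtain $F_\delta$ from $G$ by removing a small mass $\delta$ from $\mu$ and spreading it according to the distribution $H$ on $[\mu,K]$ with $H([x,K])=\mu/x$. Choose $K$ so that $H$ has mean $\mu+d/(2\delta)$. Then $F_\delta\in\cP(\mu,d)$.

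Fix $n$ and a mechanism, and split its revenue by the number of valuations drawn from $H$. Outcomes with no such valuation contribute at most $\OPT_n(G)$. Outcomes with at least two contribute at most $\binom n2\delta^2(n\mu+d/\delta)$, because $\pi(\mathbf X)\le S$.

If only $X_i$ is drawn from $H$, condition on the other valuations, as in \cite{HN}. The allocation $q_i$ and payment $x_iq_i-u$ form an incentive compatible, individually rational mechanism for one good. By Myerson's theorem \cite{Mye}, it earns at most $\sup_rrH([r,\infty))=\mu$. The other goods add at most $(n-1)\mu$ to $\pi$. These outcomes thus contribute at most $n^2\mu\delta$.

Letting $\delta\downarrow0$ shows that $\overline V_n\le\OPT_n(G)$. The variance of $G$ is $(\nu-a)d/2$. Apply Theorem~\ref{thm:known}(i) to $G$, and then let $a\downarrow0$.
\end{proof}

Since $c_p\to1$ as $p\downarrow1$, a formal limit in \eqref{power} predicts a shortfall of $nd$, twice the true leading term. This is an instance of the discontinuity at $p=1$ against which \cite{KLV} cautions.

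\subsection{Approximation ratio}
The approximation ratio of a mechanism is
\[
\APX(M)=\sup_{F\in\cP}\frac{\OPT_n(F)}{\REV(M,F)}.
\]
Since $\OPT_n(F)\le n\mu$, the price in Theorem~\ref{thm:robust} has ratio at most $1+(1+o(1))L_n/(n\mu)$. A better mechanism would have to deny part of the discount to buyers whose valuations show little dispersion. Whether this is possible depends on the tails.

\begin{theorem}\label{thm:ratio}
Let $\cP=\cP(\mu,s^p)$ be fixed, $L_n=L_n(\kappa_0)$, and $n\to\infty$.
\begin{itemize}
\item[\rm(i)] If $1<p\le2$, then
\[
\inf_M\APX(M)=1+(1+o(1))\,\frac{c_p\,s}{\mu}\Big(\frac{\log n}n\Big)^{1-1/p},
\]
and the ratio of the bundle price $n\mu-L_n$ has the same expansion.
\item[\rm(ii)] If $p>2$ and $s<\mu$, then the best bundle price, deterministic or random, has ratio $1+(1+o(1))(s/\mu)\sqrt{(\log n)/n}$. However, there is $s'<s$ such that, for all large $n$,
\[
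\inf_M\APX(M)\le1+\frac{s'}\mu\sqrt{\frac{\log n}n}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
For the lower bounds it suffices to consider mechanisms with $\APX(M)\le1+2L_n/(n\mu)$. These satisfy $\OPT_n(F)-\REV(M,F)\le2L_n$ for all $F\in\cP$. By Theorem~\ref{thm:robust} and \eqref{split}, they have $W\le4L_n$ for large $n$. Write $\bar x=(\mu,\dots,\mu)$. The point mass at $\mu$ shows that
\begin{equation}\label{point}
\APX(M)\ge1+u(\bar x)/(n\mu).
\end{equation}

(i) Fix $0<b<\mu$ and take $G_n\in\cP_b$ from Proposition~\ref{prop:hard}. By Corollary~\ref{cor:power}, $L_n(\kappa_b)\sim L_n$, so $U\ge((1-\varepsilon)^2-o(1))L_n$ under $G_n$. Take expectations in \eqref{IC} with $y=\bar x$ and $x=\mathbf X$. Since $\mu-X_i\le(\mu-b)X_i/b$,
\[
u(\bar x)\ge U-\E\sum_i(1-q_i(\mathbf X))(\mu-X_i)\ge U-\frac{\mu-b}b\,W.
\]
Letting $n\to\infty$, and then $\varepsilon\downarrow0$ and $b\uparrow\mu$, gives $u(\bar x)\ge(1-o(1))L_n$. Now use \eqref{point} and \eqref{power}.

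(ii) Put $\rho=\sqrt{(\log n)/n}$, so that $L_n\sim sn\rho$. Under a random bundle price, $u$ is a $1$-Lipschitz function of the bundle value. Hence $u(\bar x)\ge U-s\sqrt n$, and Proposition~\ref{prop:hard} with $b=0$ and \eqref{point} give the first claim. We construct the better mechanism in three steps.

\emph{Step 1: Constants.} If $F\in\cP$ is concentrated on two points $0$ and $y$, then $\mu\P(X=0)=\E|X-\mu|/2<s/2$. The inequality is strict because equality would force $|X-\mu|=s$ almost surely, and $s<\mu$. Among these distributions $\P(X=0)$ attains a maximum. We can therefore fix $\beta_1<\beta_2<s/2$ such that all of them satisfy $\mu\P(X=0)<\beta_1$. Fix $b<\mu$ with $(b-\mu+s)/2>\beta_2$.

The set $\mathcal K=\{F\in\cP:b\,\P(X\le b)\ge\beta_1\}$ is compact, and each member has two positive support points. Thus each member gives positive mass to intervals $(a_1,a_2)$ and $(a_3,\infty)$ for some $0<a_1<a_2<a_3$. These masses stay bounded below on a neighborhood of that member. By a finite cover, there is one $\gamma>0$ such that every $F\in\mathcal K$ belongs to a $\gamma$-regular pair $(F,a)$. Also $\Delta_n\le s\sqrt n$. Apply Proposition~\ref{prop:rent} with $\ell=\frac12\log n$ to arbitrary sequences in $\mathcal K$, and use Proposition~\ref{prop:disc}(i). This gives $k_2>0$ such that, for large $n$,
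\begin{equation}\label{onK}
\OPT_n(F)\le n\mu-k_2\,n\rho\qquad\text{for all }F\in\mathcal K.
\end{equation}

Write $\sigma^2=\mathrm{Var}(X)$ and $\psi=\E(b-X)_+$. Both are continuous on $\cP$, since $p>2$. We have $\sigma\le s$, with equality only for the distribution on $\mu\pm s$, which has $\psi>\beta_2$. By compactness we can fix $h>0$ so small that $hb\le k_2$ and
\begin{equation}\label{h}
h\beta_2\le h\psi+\frac{s^2-\sigma^2}{2s}\qquad\text{for all }F\in\cP.
\end{equation}

\emph{Step 2: The menu.} Offer the bundle at price $r=n\mu-(s-h\beta_2)n\rho$. For each good, the buyer may accept delivery with probability $1-h\rho$ in return for a rebate $h\rho b$. Accepting is optimal for the goods valued below $b$. So the buyer purchases when $\sum_iY_i\ge r$, where $Y_i=X_i+h\rho(b-X_i)_+$.

For large $n$, $Y_i$ is a nonnegative $1$-Lipschitz function of $X_i$ with mean at most $2\mu$. As in \eqref{exp}, $\log\E e^{\theta(\E Y_i-Y_i)}\le e^{2\theta\mu}\sigma^2\theta^2/2$. By \eqref{h},
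\[
n\E Y_1-r=(s-h\beta_2+h\psi)n\rho\ge\Big(\frac s2+\frac{\sigma^2}{2s}\Big)n\rho.
\]
Chernoff's bound with $\theta=\rho/s$ shows that the buyer declines with probability at most $(1+o(1))n^{-1/2}=o(\rho)$. Hence, uniformly over $\cP$,
\[
\REV(M,F)\ge n\mu-\big(s-h\beta_2+hb\,\P(X\le b)+o(1)\big)n\rho.
\]

\emph{Step 3: Comparison.} For $F\notin\mathcal K$ use $\OPT_n(F)\le n\mu$ and $b\,\P(X\le b)<\beta_1$. For $F\in\mathcal K$ use \eqref{onK} and $hb\le k_2$. In both cases
\[
\OPT_n(F)-\REV(M,F)\le\big(s-h(\beta_2-\beta_1)+o(1)\big)n\rho.
\]
Since $\REV(M,F)\sim n\mu$ uniformly over $\cP$, this proves the second claim.
\end{proof}

\section{Conclusion and future research}\label{sec:con}
For i.i.d.\ nonnegative valuations, we have bounded the revenue of arbitrary mechanisms by a conditional expectation of a sum. The bound identifies the second-order term of the optimal revenue, both for a known distribution and under mean-dispersion information. Allowing heavier tails raises the necessary discount from order $\sqrt{n\log n}$ to order $n^{1/p}(\log n)^{1-1/p}$, and a single bundle price remains asymptotically the best way to give it.

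We have not determined the optimal constant in Theorem~\ref{thm:ratio}(ii), nor the best ratio for $p>2$ and $s\ge\mu$. The change at $p=2$ that \cite{KLV} conjectures for a single good is a separate question, which our asymptotic results do not address. Theorem~\ref{thm:red} uses identical distributions to share a covariance equally among the goods. A replacement for that step would allow the method to treat goods with different means and dispersions.

\end{document}
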